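\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\mean}[1]{\langle #1 \rangle}
\newcommand{\LL}[1]{\mathbf{L}^{#1}}
\newcommand{\HH}[1]{\mathbf{H}^{#1}}
\newcommand{\CC}[1]{\mathbf{C}^{#1}}
\newcommand{\dd}[1]{\,\mathrm{d}#1}

\begin{document}

\title{Finite time turnpike for a parabolic system modeling glioma therapy}
\author{Claude}
\date{Autonomous unpublished manuscript}
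\maketitle

\begin{abstract}
  We study the problem, proposed by Garavello and Rossi, of turning a
  glioma into a chronic disease by means of oncolytic viruses. The
  control is a bounded infusion acting on the whole domain, and the
  cost is a quadratic tracking term plus the total dose. We assume that
  an explicit static functional has a global minimizer with quadratic
  growth, sustained by an infusion strictly between the bounds. For
  every initial datum from which this chronic state can be approached,
  we prove that each infinite horizon optimal therapy brings the
  uninfected cells and the virus to it \emph{exactly, in finite time},
  and then follows an explicit feedback law. On finite horizons their
  turnpike estimate has no initial exponential tail. Under one more
  condition on the bounds, we find the sharp threshold for these results
  to hold for all initial data. For constant targets in an explicit
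  parameter range, we also show that intravenous therapies lose a
  positive amount over long horizons if the datum is not constant, and
  only a bounded amount under a spectral condition.
\end{abstract}

\section{Introduction}

This paper describes the optimal therapies for a $3\times3$ parabolic
system which models the treatment of glioma with oncolytic viruses. The
unknowns are the densities $\rho_1$ and $\rho_2$ of uninfected and of
infected cancer cells and the density $v$ of the virus. The control is
the infusion rate $u(t,x)\in[0,U]$. Garavello and Rossi~\cite{GR} proved
that the system is well posed and that optimal controls exist, and they
studied first order necessary conditions. One of the objectives they
propose is to make the disease chronic: $\rho_1$ should stay close to a
profile $\bar\rho$, while the therapy costs $\iint u^p$. We take $p=1$,
so that one pays for the total dose, and we ask what an optimal therapy
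actually does. Necessary conditions say little about this, because the
system is nonlinear and the control enters linearly. It is also observed
in~\cite{GR} that real therapies are intravenous, so that $u$ should
depend only on time. We ask how much this restriction costs.

Spatial models of virotherapy go back to~\cite{FT,WBKW}. For an ODE
model of glioma, with an objective combining tumor volume and dose, the
optimal infusion is generically bang-bang~\cite{RLS}. The long time
behavior of optimal trajectories is the subject of turnpike
theory~\cite{CHL}, whose results are of three kinds. Dissipativity gives
closeness to a stationary state in an integral sense~\cite{TZ}. Quadratic
control costs give the estimate $C(e^{-\mu t}+e^{-\mu(T-t)})$. For
partial differential equations this is known in the linear
case~\cite{PZ}, locally~\cite{TZZ}, for large data and small
targets~\cite{Pighin}, and for Lipschitz nonlinearities and stationary
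targets~\cite{EGPZ}; see~\cite{TZengZ} for the viscous Burgers equation.
Finally, the stationary state may be reached exactly in finite time. In
finite dimension this is known for several classes of
problems~\cite{FB,RC,WCM}, among them the Fuller problem~\cite{ZB}. In
infinite dimension it is proved in~\cite{GSZ} for linear systems with
exact controllability properties, through a nonsmooth tracking term
acting as an exact penalty. Infinite horizon parabolic problems with
sparse controls, or without Tikhonov term, are studied in~\cite{CJ,CK}.

Our main result, Theorem~\ref{thm:main}, is of the third kind. We assume
that a static functional has a global minimizer with quadratic growth,
which extends to a stationary solution $(\rho_1^*,\rho_2^*,v^*)$ with
control $0<u^*<U$. We also assume, as is necessary, that some control
makes the solution converge to this state. Then there is a time $\tau$
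such that every infinite horizon optimal therapy satisfies
\begin{equation*}
  \rho_1=\rho_1^*,\qquad v=v^*,\qquad
  u=u^*-b\,\delta_2\,(\rho_2-\rho_2^*)\qquad\text{for } t\ge\tau .
\end{equation*}
Here $b\,\delta_2\,\rho_2$ is the rate at which infected cells release
virus, so the therapy keeps the total supply of virus stationary. On a
finite horizon $T$, the distance of $(\rho_1,v)$ from $(\rho_1^*,v^*)$ is
at most $Ce^{-\gamma(T-t)}$ for $t\ge\tau$. The space dimension is
arbitrary and the initial datum need not be close to the stationary state.

Under one more condition on the bounds, Theorem~\ref{thm:reach} gives a
necessary and sufficient condition on the parameters for this to hold
for \emph{all} initial data. For a constant target $\bar\rho\ge0$
everything is explicit. With the notation of~\eqref{eq:original} and
$a=\alpha-\delta_1>0$, the result holds for every nonzero initial tumor
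$\rho_{1,o}$ as soon as
\begin{equation}
  \label{eq:range}
  \begin{gathered}
    (b\beta-B)\,\delta_2\ge aB,\qquad \beta U>a\,\delta_v,\\
    \rho_1^*=\bar\rho+\frac{a\,(b\beta-B)}{2\beta}
    <\frac{\delta_v}{b\beta-B}.
  \end{gathered}
\end{equation}
In this range the tumor can always be eradicated. Still, even if
$\bar\rho=0$, the optimal therapy keeps it at the positive level
$\rho_1^*$, since it produces virus at no cost. In the same range,
Theorem~\ref{thm:iv} shows that for nonconstant data intravenous
therapies are strictly worse than distributed ones over long horizons.
Under a spectral condition, which holds if $\rho_1^*$ is small, the loss
is bounded independently of the horizon.

The proofs rest on two new ingredients. The first is an identity which
expresses the total dose, up to endpoint terms, through $\rho_1$ alone.
It uses a logarithmic function of the kind employed by Volterra and in
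virus dynamics~\cite{Korobeinikov}, and it yields dissipativity in the
sense of~\cite{TZ}. The second is the mechanism of finite time arrival.
Optimal controls may lie on the bounds, so they cannot simply be cut
off. We move the trajectory towards the stationary state by a fraction
$\omega(t)$. This creates a margin of order $\omega$ in the control
bounds, which pays for the derivatives of $\omega$. The result is a
weighted estimate, reminiscent of those of Agmon~\cite{Agmon}, that
improves itself: the smaller the error, the faster the weight may grow.
To our knowledge, exact arrival had not been proved before for a
parabolic optimal control problem with a smooth tracking term. We also
borrow the recovery of the control from an output~\cite{FLMR}, the
comparison with controls passing through the
turnpike~\cite{CHL,EGPZ}, slow motion along stationary
states~\cite{CT}, and the homogenization estimate of~\cite{CHS}.

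Section~\ref{sec:def} presents the problem and the assumptions.
Section~\ref{sec:dose} contains the dose identity and estimates uniform
in the horizon, and in Section~\ref{sec:comp} we build the comparison
controls. The main theorem is stated and proved in
Section~\ref{sec:main}. Section~\ref{sec:reach} treats arbitrary initial
data and Section~\ref{sec:iv} intravenous therapies. The classical linear
results that we use are collected in Appendix~\ref{sec:app}.

\section{Basic definitions and notations}\label{sec:def}

Let $\Omega\subseteq\R^N$ be a bounded connected open set with smooth
boundary. The model of~\cite{GR} is
\begin{equation}
  \label{eq:original}
  \left\{
    \begin{array}{l}
      \partial_t\rho_1=\Delta\rho_1+(\alpha-\delta_1)\rho_1-\beta\rho_1v\\
      \partial_t\rho_2=\Delta\rho_2+\beta\rho_1v-\delta_2\rho_2\\
      \partial_tv=\Delta v+b\delta_2\rho_2-B\rho_1v-\delta_vv+u,
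    \end{array}
  \right.
\end{equation}
with positive constants and homogeneous Neumann boundary conditions.
These boundary conditions are understood in all the equations below. We
assume that the untreated tumor grows, that is $a:=\alpha-\delta_1>0$,
and we write $L=\partial_t-\Delta$. Taking
$(B\rho_1,B\rho_2,\beta v,\beta u,b\beta/B)$ as the new
$(\rho_1,\rho_2,v,u,b)$, we obtain
\begin{equation}
  \label{eq:sys}
  \left\{
    \begin{array}{l}
      L\rho_1=(a-v)\,\rho_1\\
      L\rho_2=\rho_1v-\delta_2\rho_2\\
      Lv=b\delta_2\rho_2-\rho_1v-\delta_vv+u.
    \end{array}
  \right.
\end{equation}
From now on we use only these variables. Given $\kappa>0$ and
$\bar\rho\in\LL2(\Omega)$, the cost is
\begin{equation}
  \label{eq:J}
  J_T(u)=\int_\Omega(\rho_1(T)-\bar\rho)^2\dd x
  +\int_0^T\!\!\int_\Omega\left[(\rho_1-\bar\rho)^2+\kappa\,u\right]\dd x\dd t .
\end{equation}
For $\kappa=B^2/\beta$, and with the target multiplied by $B$, this is
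$B^2$ times the chronic disease functional of~\cite[Section~5]{GR} with
$p=1$.

A \emph{control} is a measurable map
$u:(0,+\infty)\times\Omega\to[0,U]$. An \emph{initial datum} is a triple
$Y_o=(\rho_{1,o},\rho_{2,o},v_o)\in\LL\infty(\Omega;\R_+)^3$ with
$\rho_{1,o}\not\equiv0$. By~\cite[Theorem~3.2]{GR}, for nonnegative
bounded data and for every control, \eqref{eq:sys} has a unique global
weak solution $Y=(\rho_1,\rho_2,v)$. It is nonnegative, and on $[0,T]$ it
is bounded in terms of $T$ and $\norm{Y_o}_{\LL\infty}$, uniformly in
the control. We call such solutions \emph{trajectories}.

\begin{remark}
  \label{rmk:basic}
  We use the following facts freely. By the Duhamel formula and the
  Gronwall inequality, uniqueness holds among all bounded solutions,
  whatever their sign. For the same reason, on bounded time intervals
  and bounded sets of data, trajectories depend on the datum in a
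  Lipschitz way in $\LL\infty$, uniformly in the control. By
  Appendix~\ref{sec:app}, for $t>0$ trajectories are strong solutions,
  $Y(t)\in\CC1(\overline\Omega)^3$, and $\rho_1(t)>0$ on
  $\overline\Omega$.

  If $u_k\to u$ weakly* in $\LL\infty$, then $Y_k\to Y$ in
  $\CC0([s,T];\CC1(\overline\Omega)^3)$ for $0<s<T$. Indeed, compactness
  follows from Proposition~\ref{prop:reg}, and the limit is identified
  through the Duhamel formula. In particular $J_T$ has a minimizer.
\end{remark}

A chronic disease has no natural final time, so we also use the standard
overtaking criterion~\cite{CHL}.

\begin{definition}
  A control $u$ is \emph{optimal on the infinite horizon} if
  \[
    \limsup_{T\to+\infty}\left(J_T(u)-J_T(\tilde u)\right)\le0
    \qquad\text{for every control }\tilde u .
  \]
\end{definition}

\subsection{The chronic state}

For strictly positive $\rho\in\CC1(\overline\Omega)$ define
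\begin{equation*}
  \E(\rho)=\int_\Omega\left[(\rho-\bar\rho)^2
    +\kappa\left(\delta_v\abs{\nabla\ln\rho}^2+a\delta_v-a(b-1)\rho\right)\right]\dd x .
\end{equation*}
Throughout the paper $Y^*=(\rho_1^*,\rho_2^*,v^*)\in\CC2(\overline\Omega)^3$
is a stationary solution to~\eqref{eq:sys}, with strictly positive
components and with control $u^*\in\CC0(\overline\Omega)$. We call it
the \emph{chronic state}. In Sections~\ref{sec:dose}--\ref{sec:main} we
assume:
\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=*]
\item\label{H1} $0<u^*<U$ on $\overline\Omega$.
\item\label{H2} There is $c_0>0$ such that
  $\E(\rho)-\E(\rho_1^*)\ge c_0\norm{\rho-\rho_1^*}_{\LL2}^2$ for every
  strictly positive $\rho\in\CC1(\overline\Omega)$.
\end{enumerate}

\begin{definition}
  The chronic state is \emph{reachable} from $Y_o$ if, for some control,
  $Y(t)\to Y^*$ uniformly as $t\to+\infty$.
\end{definition}

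Assumption~\ref{H2} can be checked pointwise.

\begin{prop}
  \label{prop:criterion}
  Assume that $\sqrt{\kappa\delta_v}\,\abs{\nabla\rho_1^*}<(\rho_1^*)^2$
  on $\overline\Omega$ and that
  \begin{equation}
    \label{eq:target}
    \bar\rho=\rho_1^*-\frac{\kappa\,a\,(b-1)}2
    -\kappa\delta_v\,\frac{\Delta\ln\rho_1^*}{\rho_1^*}.
  \end{equation}
  Then~\ref{H2} holds.
\end{prop}

\begin{proof}
  Set $k=\kappa\delta_v$, $w=\ln\rho_1^*$ and $\rho=\rho_1^*e^h$.
  By~\eqref{eq:target} and an integration by parts,
  $\E(\rho)-\E(\rho_1^*)$ equals
  \begin{align*}
    &\int_\Omega\left[(\rho_1^*)^2(e^h-1)^2+2k(e^h-1)\Delta w
      +2k\nabla w\cdot\nabla h+k\abs{\nabla h}^2\right]\dd x\\
    &=\int_\Omega\left[\left((\rho_1^*)^2-k\abs{\nabla w}^2\right)(e^h-1)^2
      +k\abs{\nabla h-(e^h-1)\nabla w}^2\right]\dd x .
  \end{align*}
  Since $\rho-\rho_1^*=\rho_1^*(e^h-1)$, the proof is complete.
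\end{proof}

The basic example is the rescaled form of~\eqref{eq:range}:
\begin{enumerate}[label=\textbf{(C)},leftmargin=*]
\item\label{C} $\bar\rho\ge0$ is constant, $(b-1)\delta_2\ge a$,
  $U>a\delta_v$, and
  \[
    \rho_1^*:=\bar\rho+\frac{\kappa\,a\,(b-1)}2<\frac{\delta_v}{b-1}.
  \]
\end{enumerate}
Under~\ref{C}, assumptions~\ref{H1} and~\ref{H2} hold with
\begin{equation}
  \label{eq:const}
  Y^*=\left(\rho_1^*,\ a\rho_1^*/\delta_2,\ a\right),
  \qquad u^*=a\delta_v-a(b-1)\rho_1^* .
\end{equation}

\begin{remark}
  \label{rmk:nonconst}
  There are also nonconstant examples. Take any
  $\rho_1^*\in\CC4(\overline\Omega)$, close in $\CC4$ to the constant
  in~\ref{C}, with $\partial_\nu\rho_1^*=\partial_\nu\Delta\rho_1^*=0$.
  The three stationary equations define in turn
  $v^*=a+\Delta\rho_1^*/\rho_1^*$, $\rho_2^*$ and $u^*$. Then~\ref{H1}
  and~\ref{H2} hold for the target~\eqref{eq:target}. The condition
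  $\partial_\nu\Delta\rho_1^*=0$ is forced by $\partial_\nu v^*=0$, so
  our assumptions impose a boundary compatibility condition on
  nonconstant targets.
\end{remark}

We measure the distance from the chronic state through $X=(z,m,n)$, where
\begin{equation}
  \label{eq:X}
  \begin{gathered}
    z=\rho_1-\rho_1^*,\qquad m=\rho_1(a-v)-\rho_1^*(a-v^*),\\
    n=\rho_1+\rho_2-\rho_1^*-\rho_2^* .
  \end{gathered}
\end{equation}
Near $Y^*$ this pointwise change of variables is smooth, with smooth
inverse. Along a trajectory, $Lz=m$ and $(L+\delta_2)n=(a+\delta_2)z$. We set
\begin{gather*}
  d(t)=\norm{z(t)}_{\CC1}+\norm{m(t)}_{\CC1},\qquad
  \norm{X(t)}=d(t)+\norm{n(t)}_{\LL\infty},\\
  j^*=\E(\rho_1^*),\qquad D(t)=\E(\rho_1(t))-j^*\ge c_0\norm{z(t)}^2_{\LL2}.
\end{gather*}
A decoration on $Y$, as in $\tilde Y$ or $Y_k$, is inherited by
$u$, $X$ and $D$.

\section{Dose identity and a-priori estimates}\label{sec:dose}

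In this section we rewrite the cost as the integral of $D$ plus endpoint
terms, and we deduce bounds independent of the horizon. The datum $Y_o$
is fixed, and constants may depend on it. Define
\[
  \Phi(Y)=\int_\Omega\left[v+b\rho_2+(b-1)\rho_1-\delta_v\ln\rho_1\right]\dd x .
\]

\begin{lemma}
  \label{lem:dose}
  Every trajectory satisfies, for $0<s<t$,
  \begin{equation}
    \label{eq:dose}
    \int_s^t\!\!\int_\Omega\left[(\rho_1-\bar\rho)^2+\kappa u\right]
    =\int_s^t\E(\rho_1)+\kappa\,\Phi(Y(t))-\kappa\,\Phi(Y(s)).
  \end{equation}
  In particular
  $j^*=\int_\Omega[(\rho_1^*-\bar\rho)^2+\kappa u^*]\dd x$.
\end{lemma}

\begin{proof}
  By~\eqref{eq:sys},
  \begin{align*}
    L\left(v+b\rho_2+(b-1)\rho_1\right)&=u+a(b-1)\rho_1-\delta_vv,\\
    L\ln\rho_1&=\abs{\nabla\ln\rho_1}^2+a-v .
  \end{align*}
  Subtract $\delta_v$ times the second equation from the first and
  integrate over $\Omega$. The terms in $v$ cancel, and
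  \[
    \frac{\mathrm d}{\mathrm dt}\Phi(Y)
    =\int_\Omega\left[u+a(b-1)\rho_1-a\delta_v-\delta_v\abs{\nabla\ln\rho_1}^2\right]\dd x .
  \]
  This gives~\eqref{eq:dose}. The last claim is the case $Y=Y^*$.
\end{proof}

Consequently, for $T\ge1$,
\begin{equation}
  \label{eq:split}
  J_T(u)-Tj^*=P(u)+\int_1^TD\dd t+Q(Y(T)),
\end{equation}
where
\begin{align*}
  P(u)&=\int_0^1\!\!\int_\Omega\left[(\rho_1-\bar\rho)^2+\kappa u\right]\dd x\dd t
        -j^*-\kappa\,\Phi(Y(1)),\\
  Q(Y)&=\norm{\rho_1-\bar\rho}_{\LL2}^2+\kappa\,\Phi(Y).
\end{align*}
Let $S(t)$ be the Neumann heat semigroup. On $[0,1]$ all trajectories are
uniformly bounded, so $\rho_1(1)\ge e^{-C}S(1)\rho_{1,o}\ge c>0$. Hence
$P$ is bounded on the set of controls. The functional $Q$ is bounded from
below on nonnegative states, because $\ln\rho_1\le\rho_1$ and the
quadratic term dominates.

\begin{lemma}
  \label{lem:apriori}
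  For every $M>0$ there are $C,\sigma>0$ with the following property. Let
  $2\le T\le+\infty$ and let $Y$ be a trajectory with
  $\int_1^TD\dd t\le M$. Then $\norm{Y(t)}_{\LL\infty}\le C$ on $[0,T]$,
  $\rho_1\ge1/C$ on $[1,T]\times\overline\Omega$, and
  \begin{align}
    \label{eq:interp}
    d(t)&\le C\left(\int_t^{t+1}D\right)^{\sigma}
    &&\text{if } 1\le t\le T-1,\\
    \label{eq:interpX}
    \norm{X(t)}&\le Ce^{-\delta_2K}+C\left(\int_{t-K}^{t+1}D\right)^{\sigma}
    &&\text{if } K\ge0,\ K+1\le t\le T-1 .
  \end{align}
\end{lemma}

\begin{proof}
  We have $\rho_1(t)\le e^{a(t-s)}S(t-s)\rho_1(s)$. For $t\le3$ take
  $s=0$. For $t>3$ choose $s\in[t-2,t-1]$ with
  $\norm{z(s)}_{\LL2}^2\le M/c_0$ and use the upper bound on the heat
  kernel. In both cases $\rho_1(t)\le C$. The relations
  \begin{equation}
    \label{eq:sum}
    (L+\delta_2)(\rho_1+\rho_2)=(a+\delta_2)\rho_1,\qquad
    (L+\delta_v)v\le b\delta_2\rho_2+U
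  \end{equation}
  then bound $\rho_2$ and $v$.

  It follows that $\rho_1(t)\ge e^{-C(t-s)}S(t-s)\rho_1(s)$. If $K_0$ is
  large, depending on $M$, every subinterval of $[1,T]$ of length $K_0$
  contains a time $s$ with
  $\int_\Omega\rho_1(s)\ge\frac12\int_\Omega\rho_1^*$. For $t\ge K_0+2$
  take such an $s$ in $[t-K_0-1,t-1]$, and for $1\le t<K_0+2$ take $s=0$.
  The lower bound on the heat kernel gives $\rho_1(t)\ge1/C$.

  By Proposition~\ref{prop:reg}, the functions $Y$, $\nabla Y$,
  $\partial_tz$ and $\nabla^2z$, and hence also $\nabla m$, are bounded in
  a H\"older space on $[t,t+1]\times\overline\Omega$, uniformly for
  $1\le t\le T-1$. We apply Lemma~\ref{lem:interp} repeatedly on this
  cylinder. It bounds $\sup\abs z$ by a power of the $\LL2$ norm of $z$,
  then $\sup\abs{\partial_tz}$ and $\sup\abs{\nabla z}$ by a power of
  $\sup\abs z$, and then $\sup\abs{\nabla^2z}$ by a power of
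  $\sup\abs{\nabla z}$. This controls $m=\partial_tz-\Delta z$, and a last
  application controls $\nabla m$. All these quantities are bounded, so
  we may take the smallest exponent, and~\eqref{eq:interp} follows.

  Finally, the equation for $n$ gives
  $\norm{n(t)}_{\LL\infty}\le Ce^{-\delta_2K}+C\sup_{[t-K,t]}d$, which
  proves~\eqref{eq:interpX}.
\end{proof}

Define
\[
  I(u)=P(u)+\int_1^{+\infty}D\dd t\in\R\cup\{+\infty\}.
\]

\begin{corollary}
  \label{cor:I}
  If $I(u)<+\infty$, then $\norm{X(t)}\to0$ as $t\to+\infty$. For every
  control, $J_T(u)-Tj^*\to I(u)+Q(Y^*)$ as $T\to+\infty$. If
  $\inf I<+\infty$, the optimal controls on the infinite horizon are
  exactly the minimizers of $I$.
\end{corollary}

\begin{proof}
  The first claim follows from~\eqref{eq:interpX}. The second follows
  from~\eqref{eq:split}, using the first claim if $I(u)$ is finite and the
  lower bound on $Q$ otherwise. The third follows from the second.
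\end{proof}

\section{Comparison controls}\label{sec:comp}

In this section we construct trajectories near $Y^*$ by prescribing
$\rho_1$ and reading the control from the equations. We first
write~\eqref{eq:sys} in the variables~\eqref{eq:X}. The product rule gives
$L(\rho_1(a-v))=H(Y)-\rho_1u$, where
\[
  H(Y)=\rho_1(a-v)^2+2\nabla\rho_1\cdot\nabla v
  -\rho_1\left(b\delta_2\rho_2-\rho_1v-\delta_vv\right).
\]
Subtract the same identity for $Y^*$. As long as $\rho_1>0$,
system~\eqref{eq:sys} is then equivalent to
\begin{equation}
  \label{eq:normal}
  \left\{
    \begin{array}{l}
      Lz=m\\
      Lm=G(X)-(\rho_1^*+z)(u-u^*)\\
      (L+\delta_2)\,n=(a+\delta_2)\,z,
    \end{array}
  \right.
\end{equation}
again with Neumann conditions, where $G(X)=H(Y)-H(Y^*)-zu^*$. The value
of $G(X)$ at $x$ is a function of $(x,z,m,n,\nabla z,\nabla m)$, Lipschitz
in the last five arguments near zero, uniformly in $x$. Thus there is
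$r_0>0$ such that, for $\norm X,\|\tilde X\|\le r_0$, all the components of
$Y$ are bounded below by a positive constant and
\begin{equation}
  \label{eq:G}
  G(0)=0,\qquad \|G(\tilde X)-G(X)\|_{\LL\infty}\le C\|\tilde X-X\| .
\end{equation}

\begin{lemma}
  \label{lem:convex}
  Up to reducing $r_0$, the functional $\E$ is convex on the ball
  $\norm{\rho-\rho_1^*}_{\CC1}\le r_0$, and there
  $\E(\rho)-j^*\le C\norm{\rho-\rho_1^*}^2_{\CC1}$.
\end{lemma}

\begin{proof}
  The second variation $\E''(\rho)[h,h]$ equals
  \[
    \int_\Omega\left[2h^2+\kappa\delta_v\left(\frac{2\abs{\nabla h}^2}{\rho^2}
        -\frac{8h\,\nabla\rho\cdot\nabla h}{\rho^3}
        +\frac{6\abs{\nabla\rho}^2h^2}{\rho^4}\right)\right]\dd x .
  \]
  At $\rho_1^*$ it is at least $2c_0\norm h_{\LL2}^2$ by~\ref{H2}, and at
  least $c\norm{\nabla h}_{\LL2}^2-C\norm h_{\LL2}^2$ by Young's
  inequality. Hence it is coercive in the $\HH1$ norm. Its coefficients
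  are continuous in $(\rho,\nabla\rho)$, so it stays coercive on a small
  $\CC1$ ball. The upper bound follows from $\E'(\rho_1^*)=0$.
\end{proof}

Let $\mathcal X$ be the space of triples
$(z,m,n)\in\CC1(\overline\Omega)^2\times\CC0(\overline\Omega)$ with
$\partial_\nu z=\partial_\nu m=0$.

\begin{lemma}
  \label{lem:steer}
  There are $r_1,C>0$ such that, for every $t_0$ and every
  $\xi\in\mathcal X$ with $\norm\xi\le r_1$, there is a trajectory
  $\hat Y$ on $[t_0,+\infty)$ with $\hat X(t_0)=\xi$,
  $\hat z=\hat m=0$ for $t\ge t_0+1$, and
  \[
    \|\hat X(t)\|+\norm{L\hat m(t)}_{\LL\infty}\le C\norm\xi,\qquad
    \int_{t_0}^{+\infty}\hat D\dd t\le C\norm\xi^2 .
  \]
\end{lemma}

\begin{proof}
  Let $t_0=0$ and $\xi=(z_o,m_o,n_o)$. Fix smooth functions
  $\chi_0,\chi_1$ vanishing on $[1,+\infty)$, with
  $\chi_0(0)=\chi_1'(0)=1$ and $\chi_0'(0)=\chi_1(0)=0$. Set
  $\hat z=S(t)[\chi_0(t)z_o+\chi_1(t)m_o]$. Then
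  \[
    \hat m:=L\hat z=S(t)[\chi_0'z_o+\chi_1'm_o],\qquad
    L\hat m=S(t)[\chi_0''z_o+\chi_1''m_o].
  \]
  Let $\hat n$ solve the third equation in~\eqref{eq:normal} with datum
  $n_o$. The first estimate follows from Proposition~\ref{prop:heat}.
  Define $\hat u$ by the second equation in~\eqref{eq:normal}.
  By~\eqref{eq:G}, $\abs{\hat u-u^*}\le C\norm\xi$, so $\hat u$ is a control
  for small $r_1$, thanks to~\ref{H1}. The last estimate follows from
  Lemma~\ref{lem:convex}.
\end{proof}

The next lemma is the core of the paper. The control of the given
trajectory may take the values $0$ and $U$ anywhere, and
$\omega'/\omega$ may be arbitrarily large where $d$ is small.

\begin{lemma}
  \label{lem:blend}
  There are $\eps\in(0,r_1]$ and $C>0$ with the following property. Let
  $t_0+1\le t_1\le+\infty$, let $Y$ be a trajectory with
  $\norm{X(t)}\le\eps$ on $[t_0,t_1]$, and let $\xi\in\mathcal X$ satisfy
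  $\norm\xi\le\eps$. Let $\omega:[t_0,t_1]\to(0,1]$ be of class $\CC2$,
  constant on $[t_0,t_0+1]$, and such that
  \begin{equation}
    \label{eq:weight}
    \omega'\ge-\frac{\delta_2}2\,\omega,\qquad
    \left(\abs{\omega'}+\abs{\omega''}\right)d\le\eps\,\omega .
  \end{equation}
  Then there is a trajectory $\tilde Y$ on $[t_0,t_1]$, with
  $\|\tilde X(t)\|\le r_0$, such that
  \begin{gather}
    \nonumber
    \tilde X(t_0)=(1-\omega(t_0))X(t_0)+\omega(t_0)\,\xi,\\
    \label{eq:close}
    \|\tilde X(t)-X(t)\|\le C\eps\,\omega(t),\\
    \label{eq:gain}
    \int_{t_0}^{t_1}\tilde D\dd t\le\int_{t_0}^{t_1}(1-\omega)D\dd t
    +C\,\omega(t_0)\norm\xi^2 .
  \end{gather}
\end{lemma}

\begin{proof}
  Below, $C$ does not depend on $\eps$. Let $\hat Y$ be given by
  Lemma~\ref{lem:steer} and set
  \[
    \tilde z=(1-\omega)z+\omega\hat z .
  \]
  The derivatives of $\omega$ vanish for $t\le t_0+1$, while $\hat z$ and
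  $\hat m$ vanish for $t\ge t_0+1$. Therefore
  \begin{align*}
    \tilde m:=L\tilde z&=(1-\omega)m+\omega\hat m-\omega'z,\\
    L\tilde m&=(1-\omega)Lm+\omega L\hat m-2\omega'm-\omega''z .
  \end{align*}
  By~\eqref{eq:weight},
  $\norm{\tilde z-z}_{\CC1}+\norm{\tilde m-m}_{\CC1}\le C\eps\omega$.

  Let $\tilde n$ solve the third equation in~\eqref{eq:normal}, with the
  initial value prescribed in the statement. The first condition
  in~\eqref{eq:weight} gives $\omega(s)\le e^{\delta_2(t-s)/2}\omega(t)$
  for $s\le t$. Hence
  \[
    \norm{\tilde n(t)-n(t)}_{\LL\infty}
    \le C\eps\left(e^{-\delta_2(t-t_0)}\omega(t_0)
      +\int_{t_0}^te^{-\delta_2(t-s)}\omega(s)\dd s\right)
    \le C\eps\,\omega(t).
  \]
  This proves~\eqref{eq:close}, and $\norm X,\|\hat X\|,\|\tilde X\|\le r_0$
  for small $\eps$.

  Define $\tilde u$ by
  $\tilde\rho_1(\tilde u-u^*)=G(\tilde X)-L\tilde m$, where
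  $\tilde\rho_1=\rho_1^*+\tilde z$, so that $\tilde X$
  solves~\eqref{eq:normal}. Inserting the equation for $m$, we get
  \begin{align*}
    \tilde\rho_1\left[\tilde u-(1-\omega)u-\omega u^*\right]
    ={}&(1-\omega)(z-\tilde z)(u-u^*)+\bigl(G(\tilde X)-G(X)\bigr)\\
       &+\omega\,G(X)-\omega L\hat m+2\omega'm+\omega''z .
  \end{align*}
  By~\eqref{eq:G}, \eqref{eq:weight}, \eqref{eq:close} and
  Lemma~\ref{lem:steer}, each term on the right is bounded by
  $C\eps\omega$. Thus
  \[
    \tilde u=(1-\omega)\,u+\omega\,(u^*+g),\qquad \abs g\le C\eps .
  \]
  By~\ref{H1}, $u^*+g$ takes values in $[0,U]$ if $\eps$ is small. Then so
  does $\tilde u$, and $\tilde Y$ is a trajectory by
  Remark~\ref{rmk:basic}. Finally, Lemma~\ref{lem:convex} gives
  $\tilde D\le(1-\omega)D+\omega\hat D$, which implies~\eqref{eq:gain}.
\end{proof}

From now on $\eps$ is fixed. We call \emph{admissible} a weight $\omega$
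that satisfies the assumptions of Lemma~\ref{lem:blend}.

\begin{corollary}
  \label{cor:end}
  In the setting of Lemma~\ref{lem:blend}, let $t_1<+\infty$ and let $Y$ be
  defined up to $T=t_1+R$. Extend $\tilde Y$ to $[t_1,T]$ using the control
  of $Y$. Then, with $C_R$ independent of $t_0$, $t_1$, $\omega$ and $Y$,
  \begin{align*}
    \int_{t_0}^T\tilde D\dd t+Q(\tilde Y(T))\le{}
    &\int_{t_0}^TD\dd t+Q(Y(T))-\int_{t_0}^{t_1}\omega D\dd t\\
    &+C\,\omega(t_0)\norm\xi^2+C_R\,\omega(t_1).
  \end{align*}
\end{corollary}

\begin{proof}
  By Lemma~\ref{lem:dose}, $\int_{t_1}^TD\dd t+Q(Y(T))$ equals
  \[
    \kappa\,\Phi(Y(t_1))-Rj^*+\norm{\rho_1(T)-\bar\rho}_{\LL2}^2
    +\int_{t_1}^T\!\!\int_\Omega\left[(\rho_1-\bar\rho)^2+\kappa u\right]\dd x\dd t .
  \]
  For a fixed control, this is a Lipschitz function of $X(t_1)$ on the
  ball of radius $r_0$, with constant depending only on $R$; see
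  Remark~\ref{rmk:basic}. Now use~\eqref{eq:close} and~\eqref{eq:gain}.
\end{proof}

Fix a smooth nondecreasing function $\zeta$, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,+\infty)$. Fix $\mu\in(0,\delta_2/2]$ with
$\mu+\mu^2+\mu\norm{\zeta'}_{\LL\infty}\le1$, and set
\begin{equation}
  \label{eq:psi}
  \psi_s(t)=\exp\left(-\mu\int_{-\infty}^t\zeta(r-s)\dd r\right)\le e^{-\mu(t-s-1)} .
\end{equation}
Then $\psi_s=1$ for $t\le s$, $\psi_s'\ge-\mu\psi_s$ and
$\abs{\psi_s'}+\abs{\psi_s''}\le\psi_s$. Since $d\le\eps$ on $[t_0,t_1]$,
the weight $\psi_s$ is admissible whenever $s\ge t_0+1$.

\section{Structure of optimal therapies}\label{sec:main}

In this section we prove the main result of the paper.

\begin{theorem}
  \label{thm:main}
  Assume~\ref{H1} and~\ref{H2}, and let $Y^*$ be reachable from $Y_o$.
  Then there are positive constants $\tau$, $C$, $\gamma$, which may
  depend on $Y_o$ but not on $T$ or on the optimal control, such that the
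  following statements hold.
  \begin{enumerate}
  \item Optimal controls on the infinite horizon exist. If
    $T_k\to+\infty$ and $u_k$ minimizes $J_{T_k}$, every weak* limit point
    of $(u_k)$ is one of them.
  \item Every optimal control on the infinite horizon satisfies
    \begin{equation}
      \label{eq:exact}
      \rho_1(t)=\rho_1^*,\qquad v(t)=v^*\qquad\text{for all }t\ge\tau,
    \end{equation}
    and, a.e.\ in $(\tau,+\infty)\times\Omega$,
    \begin{equation}
      \label{eq:feedback}
      \begin{gathered}
        u=u^*-b\delta_2\,(\rho_2-\rho_2^*),\\
        \rho_2(t)-\rho_2^*=e^{-\delta_2(t-\tau)}S(t-\tau)\left(\rho_2(\tau)-\rho_2^*\right).
      \end{gathered}
    \end{equation}
  \item For every $T\ge\tau$, every minimizer of $J_T$ satisfies
    \begin{equation}
      \label{eq:onesided}
      \norm{\rho_1(t)-\rho_1^*}_{\LL\infty}+\norm{v(t)-v^*}_{\LL\infty}
      \le Ce^{-\gamma(T-t)}\qquad\text{for }\tau\le t\le T .
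    \end{equation}
  \end{enumerate}
\end{theorem}

The assumptions of the theorem are in force in the rest of the section.
If $Y(t)\to Y^*$ uniformly, then $\norm{X(t)}\to0$ by
Proposition~\ref{prop:reg} and Lemma~\ref{lem:interp}. Switching at a large
time to the trajectory of Lemma~\ref{lem:steer}, we obtain a control with
finite $I$. So Corollary~\ref{cor:I} applies, and $\min J_T\le Tj^*+C$.
By~\eqref{eq:split} there is a constant $M$ such that
\begin{equation}
  \label{eq:M}
  \int_1^TD\dd t\le M\qquad\text{whenever }T\ge2\text{ and } J_T(u)\le\min J_T+1 .
\end{equation}
We take $M$ so large that the same bound, with $T=+\infty$, holds for the
minimizers of $I$.

\subsection{Absence of excursions}

The bound~\eqref{eq:M} still allows a trajectory to leave the chronic state
in the middle of a long horizon. The next result excludes this.

\begin{prop}
  \label{prop:noexc}
  Let $T_k\to+\infty$, $J_{T_k}(u_k)-\min J_{T_k}\to0$, and $u_k\to u^+$
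  weakly*. Then $u^+$ minimizes $I$ and, along a subsequence,
  \begin{equation}
    \label{eq:noexc}
    \lim_{R\to+\infty}\ \limsup_{k\to+\infty}\int_R^{T_k-R}D_k\dd t=0 .
  \end{equation}
\end{prop}

\begin{proof}
  By Remark~\ref{rmk:basic}, $P(u_k)\to P(u^+)$ and $D_k\to D^+$ locally
  uniformly on $[1,+\infty)$. By~\eqref{eq:M}, Lemma~\ref{lem:apriori} and
  Proposition~\ref{prop:reg}, along a subsequence $u_k(T_k+\cdot)\to u^-$
  weakly* and $Y_k(T_k+\cdot)\to Y^-$ in
  $\CC0([-R,0];\CC1(\overline\Omega)^3)$ for every $R$. The limit $Y^-$ is a
  trajectory on $(-\infty,0]$ with control $u^-$, with $\rho_1^-\ge1/C$ and
  $\int_{-\infty}^0D^-\le M$. Set
  \[
    W=\int_{-\infty}^0D^-\dd t+Q(Y^-(0)).
  \]
  Estimate~\eqref{eq:interpX} passes to the limit and shows that
  $\norm{X^-(t)}\to0$ as $t\to-\infty$. Fix $R_0>0$ such that
  $\norm{X^-(t)}\le\eps$ for $t\le-R_0$.

  Let $u$ be any control with $I(u)<+\infty$, and let $t_0\ge1$ be so large
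  that $\xi=X(t_0)$ satisfies $\norm\xi\le\eps$. For large $k$ we build a
  competitor for $J_{T_k}$. On $[0,t_0]$ we use $u$. On $[t_0,T_k]$ we apply
  Corollary~\ref{cor:end} to the trajectory $Y^-(\cdot-T_k)$, with this
  $\xi$, with $t_1=T_k-R_0$ and with $\omega=\psi_{t_0+1}$. The two pieces
  match at $t_0$, because $\omega(t_0)=1$. By~\eqref{eq:split},
  \[
    \min J_{T_k}-T_kj^*\le I(u)+W+C\norm{X(t_0)}^2
    +C_{R_0}\,\psi_{t_0+1}(T_k-R_0).
  \]
  Letting first $k\to+\infty$ and then $t_0\to+\infty$, we get
  \[
    \limsup_{k\to+\infty}\left(J_{T_k}(u_k)-T_kj^*\right)\le I(u)+W .
  \]
  Now write~\eqref{eq:split} for $u_k$ and split the integral at $R$ and at
  $T_k-R$. This gives
  \begin{align*}
    0\le\limsup_{k\to+\infty}\int_R^{T_k-R}D_k\dd t\le{}
    &I(u)-P(u^+)-\int_1^RD^+\dd t\\
    &+W-\int_{-R}^0D^-\dd t-Q(Y^-(0)).
  \end{align*}
  As $R\to+\infty$ the right hand side tends to $I(u)-I(u^+)$. Hence $u^+$
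  minimizes $I$, and the choice $u=u^+$ gives~\eqref{eq:noexc}.
\end{proof}

\begin{corollary}
  \label{cor:tube}
  There is $R\ge1$ such that $\norm{X(t)}\le\eps$ for $R\le t\le T-R$, for
  every $T$ and every minimizer of $J_T$. The same holds, with
  $T=+\infty$, for every minimizer of $I$.
\end{corollary}

\begin{proof}
  For every $\eta>0$ there is $R'\ge1$ such that $\int_{R'}^{T-R'}D\le\eta$
  for all $T\ge2R'$ and all minimizers of $J_T$. Otherwise we would find
  $T_k\ge2k$ and minimizers with $\int_k^{T_k-k}D_k>\eta$, and a weakly*
  convergent subsequence would contradict~\eqref{eq:noexc}. The first claim
  follows from~\eqref{eq:interpX}, with $K$ large and $\eta$ small.

  Let now $u$ minimize $I$ and let $\eta\in(0,r_1]$. Among $l$ consecutive
  intervals of length $K+1$ in $[1,+\infty)$, there is one on which the
  integral of $D$ is at most $M/l$. By~\eqref{eq:interpX}, there is a time
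  $s\ge1$, bounded in terms of $\eta$ uniformly in $u$, with
  $\norm{X(s)}\le\eta$. Comparing $u$ with the control that follows
  Lemma~\ref{lem:steer} from time $s$, we get
  $\int_s^{+\infty}D\le C\eta^2$. We conclude again by~\eqref{eq:interpX}.
\end{proof}

\subsection{Arrival in finite time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The set of controls is weakly* sequentially compact, so the first
  statement follows from Proposition~\ref{prop:noexc} and
  Corollary~\ref{cor:I}.

  We prove the other two together. Let $R$ be as in
  Corollary~\ref{cor:tube}. Let $u$ minimize $J_T$ with $T\ge2R+1$, or let
  $u$ minimize $I$ and set $T=+\infty$. Put $t_0=R$ and $t_1=T-R$. Given an
  admissible weight, apply Corollary~\ref{cor:end}, or
  Lemma~\ref{lem:blend} if $T=+\infty$, with $\xi=X(t_0)$. Then
  $\tilde X(t_0)=X(t_0)$, so $\tilde Y$ is a continuation of $Y|_{[0,t_0]}$.
  The optimality of $u$ yields
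  \begin{equation}
    \label{eq:agmon}
    \int_{t_0}^{t_1}\omega\,D\dd t\le C\left(\omega(t_0)+\omega(t_1)\right),
  \end{equation}
  where the last term is absent if $T=+\infty$, and $C$ does not depend on
  $T$, $u$, $\omega$.

  Let $\sigma$ be the exponent in~\eqref{eq:interp} and define $\Lambda$ by
  $e^{\sigma\Lambda}=4$. For a number $h\ge1$, to be chosen, set
  \[
    s_k=t_0+1+2h\,(1-2^{-k}),\qquad \tau=\lim_{k\to+\infty}s_k=t_0+1+2h .
  \]
  Note that $s_{k+1}-s_k=h\,2^{-k}$. Assume that $\tau+1\le t_1$ and fix a
  finite $s\in[\tau+1,t_1]$. Put $\theta=e^{-\mu(T-s)}$, so that $\theta=0$
  if $T=+\infty$. For $k\ge0$ define
  \[
    \omega_k(t)=\psi_s(t)\,\exp\left(-\Lambda\sum_{i=0}^{k-1}
      \left[1-\zeta\left(\frac{t-s_i}{h\,2^{-i}}\right)\right]\right).
  \]
  This weight equals $e^{-k\Lambda}$ on $[t_0,t_0+1]$ and $1$ on $[s_k,s]$.
  For finite $T$, \eqref{eq:psi} gives
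  $\omega_k(t_1)\le e^{\mu(R+1)}\theta$. Hence, if $\omega_k$ is admissible,
  \eqref{eq:agmon} implies
  \begin{equation}
    \label{eq:step}
    \int_{s_k}^sD\dd t\le C_1\left(e^{-k\Lambda}+\theta\right).
  \end{equation}
  The constant $C_1$, as well as $C_2$ and $C_3$ below, does not depend on
  $h$, $k$, $s$, $T$, $u$.

  We know that $\omega_0=\psi_s$ is admissible. We claim that, for a
  suitable $h$,
  \begin{equation}
    \label{eq:claim}
    \omega_k\text{ admissible and }\theta\le e^{-k\Lambda}
    \quad\Longrightarrow\quad \omega_{k+1}\text{ admissible}.
  \end{equation}
  On each of the intervals $[t_0,s_k]$ and $[s_{k+1},t_1]$, the weight
  $\omega_{k+1}$ is a constant multiple of $\omega_k$. The
  conditions~\eqref{eq:weight} are homogeneous in $\omega$, so they hold
  there. Let $t\in[s_k,s_{k+1}]$. Then $[t,t+1]\subseteq[s_k,s]$,
  and~\eqref{eq:interp} and~\eqref{eq:step} give
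  \[
    d(t)\le C\left(2C_1e^{-k\Lambda}\right)^\sigma=C_2\,4^{-k}.
  \]
  On the same interval $\psi_s=1$, so $\omega_{k+1}$ is nondecreasing and,
  since $h\ge1$,
  \[
    \abs{\omega_{k+1}'}+\abs{\omega_{k+1}''}\le C_3\,\frac{4^k}h\,\omega_{k+1}.
  \]
  Thus~\eqref{eq:claim} holds with $h=\max\{1,\,C_2C_3/\eps\}$. This choice
  fixes $\tau$.

  If $T=+\infty$, all the weights $\omega_k$ are admissible. Letting
  $k\to+\infty$ in~\eqref{eq:step} we get $\int_\tau^sD=0$ for every $s$.
  Hence $z=0$ and $m=Lz=0$ for $t\ge\tau$, which is~\eqref{eq:exact}. The
  last two equations of~\eqref{eq:sys} then give~\eqref{eq:feedback}.

  If $T$ is finite, let $k$ be the first integer with
  $e^{-k\Lambda}<\theta$. By~\eqref{eq:claim}, $\omega_k$ is admissible, so
  \[
    \int_\tau^sD\dd t\le2C_1e^{-\mu(T-s)}\qquad\text{for }\tau+1\le s\le T-R .
  \]
  Taking $s=t+1$ and using~\eqref{eq:interp}, we
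  obtain~\eqref{eq:onesided} with $\gamma=\sigma\mu$ for
  $\tau\le t\le T-R-1$. In all the remaining cases $T-t\le R+1$,
  and~\eqref{eq:onesided} follows from~\eqref{eq:M} and the uniform bound of
  Lemma~\ref{lem:apriori}.
\end{proof}

\begin{remark}
  The theorem does not describe the control before $\tau$, and it does not
  assert uniqueness. In~\eqref{eq:normal} the control acts on $L^2z$, as it
  acts on the second derivative of the state in the Fuller
  problem~\cite{ZB}. One may therefore expect infinitely many switchings
  before the arrival time. We do not prove this.
\end{remark}

\section{Global reachability of the chronic state}\label{sec:reach}

In this section we determine when Theorem~\ref{thm:main} applies to all
initial data. We require that $v^*$ can be sustained also in the absence
of the tumor:
\begin{enumerate}[label=\textbf{(H3)},leftmargin=*]
\item\label{H3} The function $u^0=\delta_vv^*-\Delta v^*$ satisfies
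  $0<u^0<U$ on $\overline\Omega$.
\end{enumerate}
This holds under~\ref{C}, where $u^0=a\delta_v$, and in the examples of
Remark~\ref{rmk:nonconst}. It implies $U>a\delta_v$. Indeed
$\int_\Omega\rho_1^*(a-v^*)\dd x=0$ gives $\max v^*\ge a$, and the maximum
principle gives $\delta_v\max v^*\le\max u^0$.

The strategy is to make the tumor very small, and then to let it grow back
slowly with the correct shape.

\begin{lemma}
  \label{lem:cure}
  Let $(b-1)\delta_2\ge a$ and $U>a\delta_v$. For every initial datum, the
  control $u\equiv U$ gives $Y(t)\to(0,0,U/\delta_v)$ uniformly as
  $t\to+\infty$.
\end{lemma}

\begin{proof}
  At $t=1$ all the components of $Y$ are strictly positive on
  $\overline\Omega$. For $t\ge1$ let $\ell$ solve
  $\ell'=\min\{\ell^2,\,U-\delta_v\ell\}$, with $\ell(1)\in(0,U/\delta_v)$ so
  small that
  \[
    f_1=b\delta_2\rho_2-\ell\rho_1,\qquad f_2=v-\ell
  \]
  are nonnegative at $t=1$. Then $\ell$ increases to $U/\delta_v$.
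  By~\eqref{eq:sys},
  \begin{align*}
    Lf_1+\delta_2f_1&=(b\delta_2+\ell)\rho_1f_2
      +\rho_1\left[\left((b-1)\delta_2-a\right)\ell+\ell^2-\ell'\right],\\
    Lf_2+(\rho_1+\delta_v)f_2&=f_1+\left[U-\delta_v\ell-\ell'\right].
  \end{align*}
  This is a linear cooperative system, and both square brackets are
  nonnegative. By Proposition~\ref{prop:max}, $v\ge\ell$ for $t\ge1$. Since
  $U/\delta_v>a$, the first equation of~\eqref{eq:sys} gives $\rho_1\to0$
  uniformly. Then $\rho_2\to0$ and $v$ is bounded by~\eqref{eq:sum}, and the
  third equation gives $v\to U/\delta_v$.
\end{proof}

\begin{lemma}
  \label{lem:grow}
  Assume~\ref{H1} and~\ref{H3}. For every $V>0$ there is $r>0$ such that
  $Y^*$ is reachable from every datum with
  \[
    \inf\rho_{1,o}>0,\qquad \rho_{1,o}\le r,\qquad\rho_{2,o}\le r,\qquad v_o\le V .
  \]
  If $Y_o$ and $Y^*$ are constant, the control can be taken independent
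  of $x$.
\end{lemma}

\begin{proof}
  Below, $C$ depends on $V$ but not on $r$. Set
  $w(t)=e^{-\delta_vt}S(t)(v_o-v^*)$ and let $\varrho$ solve
  \[
    L\varrho=(a-v^*-w)\varrho,\qquad\varrho(0)=\rho_{1,o}.
  \]
  Comparison with multiples of
  $\rho_1^*\exp(\pm\int_0^t\norm w_{\LL\infty})$ shows that $\varrho\le Cr$ and
  that $\varrho$ is bounded below by a positive constant. The operator
  $\Delta+a-v^*$ has the positive function $\rho_1^*$ in its kernel, and the
  source $w\varrho$ decays exponentially. By Proposition~\ref{prop:heat} and
  the Duhamel formula, $\varrho(t)\to\theta\rho_1^*$ uniformly, for some
  $\theta\in(0,Cr]$. We may assume $Cr<1$.

  Choose $t_*>0$ such that $\abs{\varrho/\theta-\rho_1^*}+\abs w\le r$ for
  $t\ge t_*$. Let $\vartheta(t)$ be smooth and nondecreasing, equal to
  $\theta$ on $[0,t_*]$ and to $1$ for large $t$, and so slow that
  $\phi=\vartheta'/\vartheta$ satisfies $\abs\phi+\abs{\phi'}\le r$. Define
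  \[
    \rho_1=\frac\vartheta\theta\,\varrho,\qquad v=v^*+w-\phi .
  \]
  These functions have the correct initial values and solve the first
  equation of~\eqref{eq:sys}. Considering separately $t\le t_*$ and
  $t\ge t_*$, we find
  \[
    \abs{\rho_1-\vartheta\rho_1^*}+\abs{\rho_1v-\vartheta\rho_1^*v^*}\le Cr
    \qquad\text{for all }t\ge0 .
  \]
  Let $\rho_2$ solve the second equation with datum $\rho_{2,o}$. Then
  \[
    (L+\delta_2)(\rho_2-\vartheta\rho_2^*)
    =\rho_1v-\vartheta\rho_1^*v^*-\vartheta'\rho_2^*,
  \]
  so $\abs{\rho_2-\vartheta\rho_2^*}\le Cr$. The third equation holds with
  \[
    u=u^0-\phi'-\delta_v\phi+\rho_1v-b\delta_2\rho_2 .
  \]
  Since $u^*=u^0+\rho_1^*v^*-b\delta_2\rho_2^*$, we obtain
  $\abs{u-(1-\vartheta)u^0-\vartheta u^*}\le Cr$. By~\ref{H1} and~\ref{H3},
  $u$ is a control if $r$ is small. By construction $\rho_1\to\rho_1^*$ and
  $v\to v^*$ uniformly, and hence $\rho_2\to\rho_2^*$. If $Y_o$ and $Y^*$ are
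  constant, none of these functions depends on $x$.
\end{proof}

\begin{theorem}
  \label{thm:reach}
  Assume~\ref{H1}, \ref{H2} and~\ref{H3}. The following are equivalent.
  \begin{enumerate}
  \item $(b-1)\,\delta_2\ge a$.
  \item $Y^*$ is reachable from every initial datum.
  \item The conclusions of Theorem~\ref{thm:main} hold for every initial datum.
  \end{enumerate}
  In particular, under~\ref{C} they hold for every initial datum, with $Y^*$
  and $u^*$ given by~\eqref{eq:const}.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:cure}, followed by Lemma~\ref{lem:grow} with
  $V=U/\delta_v+1$, shows that 1 implies~2. By Theorem~\ref{thm:main}, 2
  implies~3.

  Suppose that 1 fails, so that $q=b\delta_2/(a+\delta_2)<1$. Set
  \[
    Z(t)=\int_\Omega\left[(1-q)\rho_1-q\rho_2-v\right]\dd x .
  \]
  The terms in $\rho_1v$ cancel in $Z'$, and $(b-q)\delta_2=aq$. Hence
  \[
    Z'=aZ+\int_\Omega\left[(a+\delta_v)v-u\right]\dd x\ge aZ-U\abs\Omega .
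  \]
  If $Z(0)>U\abs\Omega/a$, then $Z$, and with it $\int_\Omega\rho_1\dd x$,
  grows exponentially for every control. So 3 fails.
\end{proof}

\section{Intravenous therapies}\label{sec:iv}

In this section we assume~\ref{C}. A control is \emph{intravenous} if it
does not depend on $x$. By~\eqref{eq:feedback}, infinite horizon optimal
controls converge exponentially to the intravenous control $u^*$. The loss
due to using only intravenous controls is
\[
  \Gamma(T)=\inf\left\{J_T(u):u\text{ intravenous}\right\}-\min J_T\ge0 .
\]
Write~\eqref{eq:sys} as $LY=F(Y)+u\,e_3$, and set
\[
  A=F'(Y^*)=
  \begin{pmatrix}
    0&0&-\rho_1^*\\ a&-\delta_2&\rho_1^*\\ -a&b\delta_2&-\rho_1^*-\delta_v
  \end{pmatrix}.
\]
We denote by $\lambda_1$ the first positive Neumann eigenvalue of $-\Delta$,
by $\mean f$ the mean of $f$ over $\Omega$, and we set $f^\perp=f-\mean f$.

\begin{lemma}
  \label{lem:approx}
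  Assume~\ref{C}. Every initial datum can be driven into any $\LL\infty$
  neighborhood of $Y^*$ by an intravenous control.
\end{lemma}

\begin{proof}
  Fix $0<\eta<\min\{a,\lambda_1\}$. The state $Y^\circ=(0,0,a-\eta)$ is
  stationary for the control $u^\circ=\delta_v(a-\eta)\in(0,U)$. The matrix
  $F'(Y^\circ)$ is triangular, with eigenvalues $\eta$, $-\delta_2$,
  $-\delta_v$, all smaller than $\lambda_1$. Hence, for a suitable scalar
  product on $\R^3$ and some $c,r>0$,
  \[
    \left(F(y)-F(y')\right)\cdot(y-y')\le(\lambda_1-c)\abs{y-y'}^2
  \]
  on the closed cube $\mathcal K$ with center $Y^\circ$ and side $2r$. We take
  $r\le\eta/2$, and so small that Lemma~\ref{lem:grow} applies with $V=a$.

  Apply $u\equiv U$ for a long time, and then $u^\circ$. With the control
  $u^\circ$, the solution starting from $(0,0,U/\delta_v)$ tends to
  $Y^\circ$. By Lemma~\ref{lem:cure} and continuous dependence, we thus reach
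  states arbitrarily close to $Y^\circ$. Shifting time, we get trajectories
  $Y_k$ with control $u^\circ$ and $Y_k(0)\to Y^\circ$ uniformly.

  As long as $Y_k$ takes values in $\mathcal K$, the mean of its first
  component is positive and grows at least at the exponential rate
  $\eta/2$. So there is a first time $t_k$ at which $Y_k$ touches
  $\partial\mathcal K$, and $t_k\to+\infty$ by continuous dependence. On
  $[0,t_k]$, as in~\cite{CHS}, the Poincar\'e inequality gives
  \begin{align*}
    \frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega|Y_k^\perp|^2\dd x
    &=-\int_\Omega\abs{\nabla Y_k}^2\dd x
      +\int_\Omega\left(F(Y_k)-F(\mean{Y_k})\right)\cdot Y_k^\perp\dd x\\
    &\le-c\int_\Omega|Y_k^\perp|^2\dd x .
  \end{align*}
  By Proposition~\ref{prop:reg}, a subsequence of $Y_k(t_k)$ therefore
  converges uniformly to a constant $y\in\partial\mathcal K$ with
  nonnegative components.

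  We claim that $y_1>0$. Otherwise the mean of the first component of $Y_k$,
  being increasing, would tend to zero uniformly on $[0,t_k]$. Averaging the
  last two equations of~\eqref{eq:sys}, we would get
  $\mean{Y_k(t_k)}\to Y^\circ$, against $y\in\partial\mathcal K$.

  By Lemma~\ref{lem:grow}, an intravenous control drives $y$ into the
  interior of the given neighborhood. For large $k$ it does the same with
  $Y_k(t_k)$.
\end{proof}

\begin{theorem}
  \label{thm:iv}
  Assume~\ref{C} and let $Y_o$ be any initial datum.
  \begin{enumerate}
  \item If $Y_o$ is not constant, then $\liminf_{T\to+\infty}\Gamma(T)>0$.
  \item If all the eigenvalues of $A$ have real part smaller than
    $\lambda_1$, then $\sup_{T\ge1}\Gamma(T)<+\infty$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Suppose that $\Gamma(T_k)\to0$ for some $T_k\to+\infty$. The intravenous
  controls form a weakly* closed set. By Proposition~\ref{prop:noexc}, one of
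  them minimizes $I$. By~\eqref{eq:exact} and~\eqref{eq:feedback}, its
  trajectory is independent of $x$ for $t\ge\tau$. Since the control does not
  depend on $x$, on $(0,\tau)$ we have
  \[
    \|LY^\perp\|_{\LL2}=\|F(Y)^\perp\|_{\LL2}
    \le\norm{F(Y)-F(\mean Y)}_{\LL2}\le C\|Y^\perp\|_{\LL2}.
  \]
  Backward uniqueness, see Proposition~\ref{prop:max}, gives $Y^\perp(t)=0$
  for all $t>0$. So $Y_o$ is constant, which proves the first statement.

  For the second, note that
  $\abs{\det(e_3,Ae_3,A^2e_3)}=(a+\delta_2)(\rho_1^*)^2\ne0$. By the pole
  placement theorem there is a row vector $K$ such that all the eigenvalues
  of $A+e_3K$ have negative real part. Consider the intravenous feedback
  $u=u^*+K\mean{Y-Y^*}$. The linearization of the closed loop system at
  $Y^*$ generates the semigroup
  \[
    f\longmapsto e^{t(A+e_3K)}\mean f+e^{tA}S(t)f^\perp ,
  \]
  which decays exponentially in $\LL\infty$ by the assumption and by
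  Proposition~\ref{prop:heat}. The remainder is quadratic. By the Duhamel
  formula, solutions starting close enough to $Y^*$ satisfy
  $\norm{Y(t)-Y^*}_{\LL\infty}\le Ce^{-ct}\norm{Y(0)-Y^*}_{\LL\infty}$, and
  then $u$ stays in $[0,U]$.

  Together with Lemma~\ref{lem:approx}, this gives an intravenous control
  for which $(Y,u)\to(Y^*,u^*)$ exponentially. By the formula for $j^*$ in
  Lemma~\ref{lem:dose}, its cost is at most $Tj^*+C$. On the other hand,
  $\min J_T\ge Tj^*-C$ by~\eqref{eq:split}.
\end{proof}

\begin{remark}
  The characteristic polynomial of $A$ is
  $\lambda^3+k_2\lambda^2+k_1\lambda+k_0$, with
  \begin{gather*}
    k_2=\delta_2+\delta_v+\rho_1^*,\qquad
    k_1=\delta_2\delta_v-\left(a+(b-1)\delta_2\right)\rho_1^*,\\
    k_0=a(b-1)\delta_2\rho_1^* .
  \end{gather*}
  By the Routh--Hurwitz criterion, the spectral condition holds on every
  domain if $k_1k_2>k_0$, and so whenever $\rho_1^*$ is small. We do not know
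  whether $\Gamma$ stays bounded when the spectral condition fails.
\end{remark}

\appendix

\section{Classical results on linear parabolic equations}\label{sec:app}

We list the standard facts used above; see~\cite{LSU,Lunardi}, and
\cite{LM} for backward uniqueness. The domain $\Omega$ is as in
Section~\ref{sec:def}, and Neumann conditions are understood.

\begin{prop}
  \label{prop:heat}
  The heat semigroup $S(t)$ preserves the order and is a contraction in
  $\LL\infty(\Omega)$. For $t$ in a compact subset of $(0,+\infty)$, its
  kernel lies between two positive constants. Moreover:
  \begin{enumerate}
  \item $\norm{S(t)f-\mean f}_{\LL\infty}\le Ce^{-\lambda_1t}\norm f_{\LL\infty}$
    for $t\ge0$.
  \item $\norm{S(t)f}_{\CC1}\le C\norm f_{\CC1}$ for $t\in[0,1]$ and
    $f\in\CC1(\overline\Omega)$ with $\partial_\nu f=0$.
  \item Let $c\in\CC1(\overline\Omega)$, and let the kernel of $\Delta+c$
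    contain a strictly positive function $\varphi$. Then the semigroup
    generated by $\Delta+c$ is bounded on $\LL\infty(\Omega)$. As
    $t\to+\infty$ it converges, in the operator norm, to the $\LL2$
    orthogonal projection onto $\R\varphi$.
  \end{enumerate}
\end{prop}

\begin{prop}
  \label{prop:reg}
  Let $t_0<t_1<t_2$, and let $f$ be a weak solution to $Lf=g$ on
  $(t_0,t_2)\times\Omega$ with $\abs f+\abs g\le M$. Then $\partial_tf$ and
  $\nabla^2f$ are bounded in $\LL{q}((t_1,t_2)\times\Omega)$ for every
  $q<+\infty$, and $f$ and $\nabla f$ are bounded in a H\"older space on
  $[t_1,t_2]\times\overline\Omega$. If also a H\"older norm of $g$ is at most
  $M$, then $\partial_tf$ and $\nabla^2f$ are bounded in a H\"older space on
  $[t_1,t_2]\times\overline\Omega$. The bounds depend only on $\Omega$, $M$,
  $t_1-t_0$, $t_2-t_1$ and the exponents.
\end{prop}

\begin{prop}
  \label{prop:max}
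  Let $f=(f_1,\dots,f_k)$ be a bounded strong solution to a parabolic system
  on $[t_1,t_2]\times\Omega$.
  \begin{enumerate}
  \item If $Lf_i\ge\sum_jc_{ij}f_j$, where the $c_{ij}$ are bounded and
    $c_{ij}\ge0$ for $i\ne j$, and if $f(t_1)\ge0$, then $f\ge0$.
  \item If $\norm{Lf(t)}_{\LL2}\le C\norm{f(t)}_{\LL2}$ for a.e.\ $t$ and
    $f(t_2)=0$, then $f=0$.
  \end{enumerate}
\end{prop}

\begin{lemma}
  \label{lem:interp}
  Let $f$ be defined on $[0,1]\times\overline\Omega$, with $\abs f\le M$. If a
  H\"older norm of $f$ is at most $M$, then
  $\norm f_{\LL\infty}\le C\norm f_{\LL2}^\sigma$. If $g$ denotes
  $\partial_tf$ or $\nabla f$, and a H\"older norm of $g$ is at most $M$, then
  $\norm g_{\LL\infty}\le C\norm f_{\LL\infty}^\sigma$. The constants
  $C,\sigma>0$ depend only on $\Omega$, $M$ and the H\"older exponent.
\end{lemma}

\end{document}
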